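# Sharp Sensor Requirements for State Estimation from Averaged Posteriors in Boolean Control Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Average consensus filtering for Boolean control networks (BCNs) estimates the state from the network average of the local Bayesian posteriors. This paper determines how many sensors the approach needs in the worst case, when the average is known exactly, is decoded optimally, and is the only information used. Consider a BCN with $n$ nodes whose closed-loop states are independent over time. Replicating $r$ given sensors to a total of $O(2^nr^2)$ matches their centralized error up to any fixed tolerance. This order is optimal for all large $n$ and $r$. In some such networks, $r$ identical sensors make the centralized filter right 99% of the time, while every estimator based on the average is wrong 99% of the time with up to a constant times $2^nr^2$ sensors. When the state may depend on its past, we construct ergodic networks for which no amount of replication suffices, even if the whole history of the averages is used.

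## 1 Introduction

Boolean networks originated as models of gene regulation [2]. The semi-tensor product turns a Boolean control network (BCN) with $n$ nodes into a linear recursion of dimension $N=2^n$ [3]. With random disturbances and noisy sensors, this recursion is a hidden Markov model, and the optimal state estimator is a Bayesian filter that receives all sensor outputs.

Yang and Huang [1] proposed a scheme without a fusion center. Each sensor runs its own Bayesian filter, a consensus filter tracks the arithmetic average of the resulting posteriors, and the state is read from the largest entry of that average. Their Theorem 5 asserts a radius for the tracking error, and their Theorem 6 uses this radius to locate the largest entry. They suggest adding communication links to shrink the radius.

Such results can be improved in two ways, by reducing the radius and by changing the decision rule. At best, the radius becomes zero and the rule becomes the Bayes rule given all averages seen so far. We study this limiting estimator. Our results therefore do not depend on the value or validity of any particular tracking bound.

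Several earlier works concern related losses. Ghasemi, Dey and Baras [4] analyzed a consensus filter whose purpose is to compute the product of the local likelihoods. Kayaalp et al. [5] compared arithmetic and geometric fusion through their asymptotic learning rates for a fixed state. Carpentiero et al. [6] studied the loss caused by propagation over the graph. In the literature on crowds, the most popular answer is known to be unreliable [7], and Chen, Mueller-Frank and Pai [8] decode the mean belief under the assumption that different states give different means.

The closest quantitative results are those of Pensia, Jog and Loh [9]. They show that quantizing each observation can force order $N$ samples in testing $N$ hypotheses. They also record the quadratic loss of Scheffé's test, a particular one-bit rule. These bounds do not apply to the average of posteriors, which is an unquantized vector in $\mathbb R^N$. We know of no earlier sharp comparison between this statistic and the full data.

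The contributions are as follows.

1. For memoryless networks, meaning that the closed-loop states are independent over time, $O(Nr^2)$ replicated sensors suffice to match the centralized error of $r$ sensors up to a fixed tolerance. The bound has no logarithmic factor in $N$ or $r$ (Theorem 1).
2. For all large $n$ and $r$, order $Nr^2$ sensors are necessary in the worst case, for every decision rule and even for a small constant accuracy. The same threshold occurs for sensors with only $O(n+\log r)$ output bits (Theorem 2).
3. For networks with memory, no upper bound in terms of $n$ and $r$ exists. An explicit example hides all but three nodes from the entire history of the averages, apart from a rare event, at every level of replication (Theorem 3).

The proof of Theorem 1 follows Le Cam's method of local counting [11]. The construction in Theorem 2 combines two known ideas: a rare decisive observation masked by frequent weak ones, as in the example for Scheffé's test [9], and one informative coordinate hidden among many fair ones [10]. Lemma 2 is a second-moment argument of the kind used for subset sums [12].

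*Notations:* $[h]=\{1,\dots,h\}$ and $a_+=\max(a,0)$. TV denotes total variation distance, and $\chi^2(P\|P')=\sum_y P(y)^2/P'(y)-1$. The law of a sum of $h$ independent uniform signs is $\beta_h$. Boolean values are written as signs when convenient.

## 2 Preliminaries

We use three standard facts; see [13] for the inequalities in (F1) and (F2).

**(F1)** TV is subadditive over product measures, and $\mathrm{TV}(P,P')\le\frac12\sqrt{\chi^2(P\|P')}$. Pinsker's inequality, with relative entropy bounded by $\chi^2$, gives
$$\mathrm{TV}(P^{\otimes h},P'^{\otimes h})\le\sqrt{h\,\chi^2(P\|P')/2}.$$

**(F2)** (Bernstein) Let $W$ be a sum of independent variables, each within $M$ of its mean, and let $\operatorname{Var}W\le V$. For $a>0$,
$$\mathbb P(W-\mathbb EW\ge a)\le\exp\Big(-\frac{a^2}{2(V+Ma/3)}\Big).$$

**(F3)** For $h\ge1$, the law $\beta_h$ is unimodal on its lattice and its largest atom is at most $h^{-1/2}$. Hence, for an integer $j\ge0$, its distance from its translate by $2j$ is at most $j/\sqrt h$.

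## 3 Problem Formulation

We use the model of [1]. Under state feedback, the state $x(k)$ of a disturbed BCN with $n$ nodes is a Markov chain on $N=2^n$ points. A sensor with $m$ output bits is a column-stochastic $2^m\times N$ matrix $H$. All model data, including the law of $x(0)$, are known to the estimators.

**Assumption 1.** Given the state trajectory, the outputs $y^s(k)$ are independent over sensors and times. Sensor $s$ outputs $y$ with probability $H^s_{y,x(k)}$.

**Assumption 2.** The closed-loop chain is geometrically ergodic.

For a list $\mathcal H=(H^1,\dots,H^r)$ of sensors, the local posteriors and their average are
$$e^s_k(z)=\mathbb P\big(x(k)=z\mid y^s(1),\dots,y^s(k)\big),\qquad \theta_k=\frac1r\sum_{s=1}^r e^s_k .$$
The vector $\theta_k$ is the consensus target $\theta_k^*$ of [1].

**Definition 1.** The *centralized error* $P_c(\mathcal H)$ and the *error from averages* $P_a(\mathcal H)$ are the values of
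$$\limsup_{k\to\infty}\frac1k\sum_{i=1}^k\ \min_{\hat x}\ \mathbb P\big(\hat x\ne x(i)\big).$$
For $P_c$, the estimate $\hat x$ may use all outputs up to time $i$. For $P_a$, it may use only $\theta_1,\dots,\theta_i$.

Write $\mathcal H^{\times t}$ for the list with $t$ conditionally independent copies of every sensor in $\mathcal H$, and $H^{\times R}$ for $R$ copies of one sensor. The problem is to find how large $t$ must be for $P_a(\mathcal H^{\times t})$ to come close to $P_c(\mathcal H)$.

**Definition 2.** A BCN is *memoryless* if $x(1),x(2),\dots$ are independent with a common law $\pi$, and independent of $x(0)$.

In a memoryless BCN the past is irrelevant to every filter. Both errors are then Bayes errors at a single time, and we omit $k$.

**Remark 1.** A lower bound on $P_a$ holds for every communication graph. It applies to the maximizer of $\theta_k$, which [1] seeks to identify. It also applies to any estimator whose input is only guaranteed to lie near $\theta_k$, since $\theta_k$ itself is then an admissible input. It does not cover estimators that also use individual posteriors or raw outputs.

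In all our examples, the nodes update independently given the current state, as the Khatri–Rao form in [1] requires. The control input has no effect, so the examples are valid for every feedback gain.

## 4 Main Results

### 4.1 An Upper Bound for Memoryless Networks

Fix a memoryless BCN and a list $\mathcal H$ of $r$ sensors. Discard states and outputs of probability zero. Put
$$p^s_x(y)=H^s_{y,x},\qquad q^s=\sum_x\pi(x)p^s_x,\qquad L^s_x=p^s_x/q^s,\qquad P_x=\bigotimes_s p^s_x .$$
After output $y$, sensor $s$ assigns posterior probability $\pi(x)L^s_x(y)$ to $x$. Define
$$\langle f,f'\rangle=\sum_{s,y}q^s(y)f^s(y)f'^s(y),\qquad d(x,z)=\|L_x-L_z\|,\qquad \Gamma=\sum_x\pi(x)\max_{s,y}L^s_x(y).$$
Every term of $\Gamma$ is a posterior probability, so $\Gamma\le N$. If the sensors are identical and have $m$ output bits, bounding the maximum by the sum over $y$ also gives $\Gamma\le2^m$.

Let $A_x$ be the disjoint decision regions of the centralized Bayes rule for $\mathcal H$, and let $w(x)=P_x(A_x)$. The first lemma says that states which this rule can recognize cannot lie too densely.

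**Lemma 1.** *For every state $x$, every $u>0$ and every $\epsilon\in(0,1)$,*
$$\#\{z:\ w(z)\ge\epsilon,\ r\,d(x,z)^2\le u\}\le\frac2\epsilon\,e^{u/(2\epsilon)} .$$

*Proof.* See Appendix A.

**Theorem 1.** *Consider a memoryless BCN and a list $\mathcal H$ of $r$ sensors satisfying Assumption 1. If $\epsilon\in(0,1)$ and*
$$t\ge 11\,\epsilon^{-3}\ln(11\epsilon^{-2})\,\Gamma r,$$
*then $P_a(\mathcal H^{\times t})\le P_c(\mathcal H)+4\epsilon$. In particular, $O_\epsilon(2^nr^2)$ sensors in total suffice.*

*Proof.* See Appendix B.

**Remark 2.** The estimator in the proof rescales the entries of $\theta$ and subtracts fixed offsets before maximizing. Some correction is necessary, for the reason noted in [7]. Suppose one node equals 1 with probability $3/4$ and each sensor flips it with probability $1/3$. Every local posterior gives the value 1 probability $6/7$ or $3/5$. The maximizer of $\theta$ then has error $1/4$ for any number of sensors.

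### 4.2 A Matching Lower Bound

The example below has a decisive report that occurs with probability of order $1/r$. A sensor receiving it attributes it mostly to another cause, and moves the relevant entry of its posterior by only about $1/(Nr)$. The resulting mean shift per sensor has order $1/(Nr^2)$. The remaining reports add variance of the same order, so about $Nr^2$ sensors are needed to detect the shift.

To defeat all estimators, we must also ensure that neither the other entries of $\theta$ nor their exact arithmetic values reveal the state. The next lemma allows this with short outputs.

**Lemma 2.** *Let $1\le D\le h$ and $T\ge h^3$, and let $\tau$ be a uniformly random $T\times D$ sign matrix. Given $\tau$, let $\mu_\tau$ be the law of the sum of $h$ rows sampled uniformly with replacement. Then*
$$\mathbb E\,\mathrm{TV}\big(\mu_\tau,\beta_h^{\otimes D}\big)\le2\sqrt{h^3/T}.$$

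*Proof.* See Appendix C.

**Theorem 2.** *For every $\delta\in(0,1/2)$ there are positive constants $c,C,n_0,r_0$ with the following property. For all $n\ge n_0$ and $r\ge r_0$, there is a memoryless BCN with $n$ nodes for which both statements below hold.*

1. *Some sensor $H$ satisfies $P_c(H^{\times r})\le\delta$ and*
$$P_a(H^{\times R})\ge1-\delta\qquad\text{for all }1\le R\le c\,2^nr^2 .$$
2. *Some sensor $H$ with at most $5n+10\log_2r+C$ output bits satisfies $P_c(H^{\times r})\le\delta$ and*
$$P_a(H^{\times R})\ge1-\delta\qquad\text{for all }C\,2^nr\le R\le c\,2^nr^2 .$$

*The constants satisfy $C\ge1$ and $cr_0\ge2C$, so the second range is nonempty.*

*Proof.* See Appendix D.

**Corollary 1.** *Fix $\delta\in(0,1/3)$. Let $R^*(n,r)$ be the least integer such that, for every memoryless BCN with $n$ nodes and every list $\mathcal H$ of $r$ sensors,*
$$P_c(\mathcal H)\le\delta\ \text{ and }\ rt\ge R^*(n,r)\quad\Longrightarrow\quad P_a(\mathcal H^{\times t})\le2\delta .$$
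*Then $R^*(n,r)=\Theta_\delta(2^nr^2)$ for $n\ge n_0$ and $r\ge r_0$.*

*Proof.* Apply Theorem 1 with $\epsilon=\delta/4$, and either part of Theorem 2 with $R=r\lfloor c2^nr\rfloor$. ∎

**Remark 3.** The sensor in part 1 has order $2^n$ output bits, which is why part 2 is included. For $\delta<1/3$, the bound $\Gamma\le2^m$ in Theorem 1 shows that any sensor with the properties in part 2 needs $m\ge n-O_\delta(1)$ bits. Thus the output length has the optimal order when $\log r=O(n)$.

**Remark 4.** The construction uses exact relations among posterior vectors, which a perturbation of $H$ can destroy. This does not help an estimator that has only a positive tracking radius as its guarantee. Fix that radius and an admissible $R$. For $H'$ close enough to $H$, the outputs of the two models can be coupled to agree with probability at least $1-\delta$. On this event, continuity of Bayes' formula puts their averages within the radius. The estimator for $H'$ can then be handed the average for $H$, so it errs with probability at least $1-2\delta$.

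### 4.3 Networks with Memory

When the state has memory, different sensors enter a time step with different predictions. These differences can cancel the new information exactly.

**Theorem 3.** *For every $n\ge4$ and $\delta\in(0,1)$, there are a BCN with $n$ nodes and a list $\mathcal H$ of sensors with three output bits each, satisfying Assumptions 1 and 2, such that*
$$P_c(\mathcal H)\le\delta,\qquad P_a(\mathcal H^{\times t})\ge1-2^{3-n}-\delta\quad\text{for every }t\ge1 .$$

*Proof.* See Appendix E.

Thus the memoryless hypothesis cannot be removed from Theorem 1, whatever function of $n$, $r$ and $\epsilon$ replaces its bound.

**Remark 5.** The loss is caused by the choice of the quantity that is averaged. With $\ln0=-\infty$, the average of the vectors $(\ln H^s_{y^s(k),z})_z$ determines the joint likelihood. Its history therefore attains $P_c$ in every BCN, with vectors of the same dimension. This is the likelihood-based approach of [4].

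## 5 Example

We illustrate the cancellation in Theorem 3 by an exact calculation. Take $n=4$ and $\eta=1/2$ in the construction of Appendix E. Two nodes encode an observed phase, and the other two are $g\in\{+,-\}$ and $b\in\{1,2\}$.

In a quiet cycle, sensor 1 enters the second phase with probabilities $(1/3,2/3)$ for $b$, and sensor 2 with $(2/3,1/3)$. Sensor $i$ reports $g$ exactly if $b=i$, and otherwise flips it with probability $1/4$. The posteriors of $(g,b)$ are as follows.

| Sensor, output | $(+,1)$ | $(+,2)$ | $(-,1)$ | $(-,2)$ |
|---|---|---|---|---|
| $1,\ +$ | $1/3$ | $1/2$ | $0$ | $1/6$ |
| $1,\ -$ | $0$ | $1/6$ | $1/3$ | $1/2$ |
| $2,\ +$ | $1/2$ | $1/3$ | $1/6$ | $0$ |
| $2,\ -$ | $1/6$ | $0$ | $1/2$ | $1/3$ |

The outputs $(+,-)$ leave only the states $(+,1)$ and $(-,2)$ possible. The outputs $(-,+)$ leave only the other two. In both cases the average posterior is uniform. With many copies of each sensor, the centralized filter learns $b$ by seeing which type is unanimous, while the average remains independent of $b$.

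## 6 Conclusion

We have determined the worst-case limit of state estimation from averaged local posteriors. In memoryless BCNs, matching the performance of $r$ centrally processed sensors to a fixed tolerance requires order $2^nr^2$ replicated sensors, and this many suffice. With memory, no number need suffice. Neither a better tracking radius nor a better rule for decoding the average removes these limits.

We have not optimized the dependence on the tolerance. It also remains open which classes of networks with memory admit a bound like Theorem 1.

## Appendix A. Proof of Lemma 1

Put $\lambda=u/(2\epsilon r)$, $\nu^s=p^s_x+\lambda q^s$ and $\nu=\bigotimes_s\nu^s$. The total mass of $\nu$ is $(1+\lambda)^r\le e^{u/(2\epsilon)}$.

Let $z$ belong to the set being counted. Since $(a-\lambda)_+\le a^2/(4\lambda)$ for all real $a$,
$$\sum_{s,y}\big(p^s_z(y)-\nu^s(y)\big)_+=\sum_{s,y}q^s(y)\big(L^s_z(y)-L^s_x(y)-\lambda\big)_+\le\frac{d(x,z)^2}{4\lambda}\le\frac\epsilon2 .$$
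The measure $\bigotimes_s\min(p^s_z,\nu^s)$ therefore has mass at least $1-\epsilon/2$. It is dominated by both $P_z$ and $\nu$. Hence
$$\nu(A_z)\ge P_z(A_z)-\epsilon/2\ge\epsilon/2 .$$
The regions $A_z$ are disjoint, so summing over $z$ proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Put $\kappa=\Gamma/\epsilon$ and
$$G=\{x:\ w(x)\ge\epsilon,\ \max_{s,y}L^s_x(y)\le\kappa\}.$$
By Markov's inequality, the states that violate the second condition have prior mass at most $\epsilon$. Since $\sum_x\pi(x)w(x)=1-P_c(\mathcal H)$,
$$\sum_{x\in G}\pi(x)w(x)\ge1-P_c(\mathcal H)-2\epsilon. \tag{1}$$
If $G$ is empty, (1) makes the theorem trivial. Otherwise, let $\theta$ be the average for $\mathcal H^{\times t}$ and choose
$$\tilde x\in\arg\max_{z\in G}\Big\{\frac{r\,\theta(z)}{\pi(z)}-\frac12\|L_z\|^2\Big\}.$$

*Step 1: one competitor.* Condition on the true state $x\in G$, and fix $z\in G$ with $d=d(x,z)>0$. Let $y^{s,i}$ be the output of copy $i$ of sensor $s$, and put
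$$W=\sum_{s,i}(L^s_z-L^s_x)(y^{s,i})=rt\Big(\frac{\theta(z)}{\pi(z)}-\frac{\theta(x)}{\pi(x)}\Big).$$
Its mean is $t\langle L_x,L_z-L_x\rangle$. If $\tilde x=z$, then $W\ge\frac t2(\|L_z\|^2-\|L_x\|^2)$, that is, $W-\mathbb EW\ge td^2/2$.

The summands are independent and lie in $[-\kappa,\kappa]$. Also,
$$\operatorname{Var}W\le t\sum_{s,y}q^s(y)L^s_x(y)\big(L^s_z(y)-L^s_x(y)\big)^2\le t\kappa d^2 .$$
By (F2) with $M=2\kappa$ and the hypothesis on $t$,
$$\mathbb P(\tilde x=z)\le\exp\Big(-\frac{3td^2}{32\kappa}\Big)\le\Big(\frac{\epsilon^2}{11}\Big)^{rd^2/\epsilon^2}. \tag{2}$$

*Step 2: all distant competitors.* For $j\ge1$, Lemma 1 shows that at most $(2/\epsilon)e^{(j+1)\epsilon/2}\le(2/\epsilon)e^j$ states of $G$ satisfy
$$j\epsilon^2<r\,d(x,z)^2\le(j+1)\epsilon^2 .$$
Using (2) and $e/11<1/4$,
$$\mathbb P\big(r\,d(x,\tilde x)^2>\epsilon^2\big)\le\frac2\epsilon\sum_{j\ge1}\Big(\frac{\epsilon^2}4\Big)^j\le\epsilon .$$

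*Step 3: imitating the centralized rule.* On the complementary event, (F1) and the Cauchy–Schwarz inequality give
$$\mathrm{TV}(P_x,P_{\tilde x})\le\frac12\sum_{s,y}q^s(y)\big|L^s_x(y)-L^s_{\tilde x}(y)\big|\le\frac{\sqrt r}2\,d(x,\tilde x)\le\frac\epsilon2 .$$
Draw an artificial output tuple from $P_{\tilde x}$ and apply the centralized rule to it. Given $x\in G$, this procedure succeeds with probability at least $w(x)-3\epsilon/2$. By (1), its overall error is at most $P_c(\mathcal H)+4\epsilon$. It uses only $\theta$ and independent randomness, so the Bayes rule given $\theta$ does at least as well. ∎

## Appendix C. Proof of Lemma 2

Some row index is sampled twice with probability at most $h^2/T\le\sqrt{h^3/T}$. Up to this error in TV, we may replace $\mu_\tau$ by the law $\mu'_\tau$ of the sum over a uniform $h$-subset of the rows.

Let $E,E'$ be independent uniform $h$-subsets of $[T]$, and put $o=|E\cap E'|$. The columns of $\tau$ are independent, so
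$$1+\mathbb E\,\chi^2\big(\mu'_\tau\,\|\,\beta_h^{\otimes D}\big)=\mathbb E\,f(o)^D,\qquad f(o)=\sum_v\frac{\mathbb P(X=X'=v)}{\beta_h(v)},$$
where $X,X'$ are sums of $h$ uniform signs with exactly $o$ terms in common.

Let $a$ count the plus signs in the common part and $j$ those in each separate part. Then
$$f(o)=\sum_{j=0}^{h-o}\binom{h-o}j2^{-(h-o)}\sum_{a=0}^o\frac{\binom oa\binom{h-o}j}{\binom h{a+j}} .$$
The identity $\binom hi^{-1}=(h+1)\int_0^1u^i(1-u)^{h-i}\,du$ and the binomial theorem turn the inner sum into
$$(h+1)\binom{h-o}j\int_0^1u^j(1-u)^{h-o-j}\,du=\frac{h+1}{h-o+1}.$$
Hence $f(o)=(h+1)/(h-o+1)$. Its logarithm is convex on $[0,h]$, which gives $f(o)\le(h+1)^{o/h}$. Since $D\le h$, it follows that $f(o)^D\le(h+1)^o$.

A fixed set $F$ lies in $E'$ with probability at most $(h/T)^{|F|}$. Therefore
$$\mathbb E(1+h)^o=\mathbb E\sum_{F\subseteq E\cap E'}h^{|F|}\le\Big(1+\frac{h^2}T\Big)^h\le e^{h^3/T}\le1+\frac{2h^3}T .$$
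By (F1) and Jensen's inequality, $\mathbb E\,\mathrm{TV}(\mu'_\tau,\beta_h^{\otimes D})\le\sqrt{h^3/T}$. Adding the error from repeated indices completes the proof. ∎

## Appendix D. Proof of Theorem 2

*Step 1: the network.* Choose an integer $\ell$ with $B=2^\ell\ge4/\delta$, and put
$$\zeta=\frac\delta4,\qquad\alpha=\frac\delta{8\ell},\qquad p=\frac\ell r\ln\frac{2\ell}\delta,\qquad n_0=\ell+2,\qquad J=2^{n-\ell-1}.$$
Take $r_0$ large enough that $p\le\alpha/2$.

The state is $(g,j,b)\in\{0,1\}\times[J]\times\{\pm1\}^\ell$. All nodes are redrawn independently at each time, with $\mathbb P(g=1)=\zeta$ and with $j,b$ uniform. Set
$$\gamma=\frac1J\cdot\frac{(1-\zeta)p}{(1-\zeta)p+\zeta},\qquad\text{so that }\ \gamma J\le\min(1,p/\zeta).$$

*Step 2: the sensor.* Fix a $T\times J$ sign matrix $\sigma$, to be chosen in Step 7. The sensor draws $a\in[\ell]$ uniformly and then issues one of two distinguishable kinds of report.

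- If $g=1$, it issues a *sign report* $(a,i,\omega)$, with $(i,\omega)$ uniform on $[T]\times\{\pm1\}$.
- If $g=0$, then with probability $p$ it issues the sign report $(a,i,b_a\sigma_{ij})$, with $i$ uniform on $[T]$.
- If $g=0$, then with probability $1-p$ it issues an *index report* $(a,j,v)$, where $v$ has law $\beta_J(v)(1+\gamma b_av)$.

The last expression is a probability law because $\beta_J$ is symmetric and $\gamma|v|\le1$.

An index report reveals that $g=0$ and gives $j$. A sign report with label $a$ then gives $b_a$. Consequently,
$$P_c(H^{\times r})\le\zeta+p^r+\ell(1-p/\ell)^r\le\frac\delta4+\frac\delta4+\frac\delta2=\delta .$$

*Step 3: the posteriors.* After a sign report $(a,i,\omega)$, Bayes' formula gives, for all $j',b'$,
$$e(0,j',b')=\frac\gamma B\big(1+b'_a\omega\sigma_{ij'}\big),\qquad e(1,j',b')=\frac{1-\gamma J}{JB}. \tag{3}$$
After an index report $(a,j,v)$ it gives
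$$e(0,j,b')=\frac1B\big(1+\gamma b'_av\big), \tag{4}$$
and all other entries vanish. The same coefficient $\gamma$ appears in (3) and (4).

*Step 4: what the average records.* Deploy $R$ sensors and condition on the state $(0,j,b)$. Let $S_a$ and $I_a$ count the sign and index reports with label $a$, and put $S=\sum_aS_a$. The joint law of these counts does not depend on $(j,b)$.

Let $\tau^j$ be the $T\times(J-1)$ matrix with rows $\tau^j_i=(\sigma_{ij}\sigma_{ij'})_{j'\ne j}$. Summing over reports with label $a$, define
$$U_a=b_aS_a+\sum_{\text{index reports}}v,\qquad V_a=b_a\sum_{\text{sign reports}}\tau^j_i .$$
Adding (3) and (4) over all sensors yields
$$\begin{aligned}
BR\,\theta(0,j,b')&=\gamma S+R-S+\gamma\sum_ab'_aU_a,\\
BR\,\theta(0,j',b')&=\gamma S+\gamma\sum_ab'_aV_a(j')\qquad(j'\ne j),\\
BR\,\theta(1,j',b')&=S(1-\gamma J)/J .
\end{aligned}$$
Thus $\theta$ is a function of $Z=\big(j,(S_a,I_a,U_a,V_a)_{a\in[\ell]}\big)$. Given the state and the counts, the $2\ell$ variables $U_a,V_a$ are independent.

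*Step 5: a reference law.* Keep the law of $j$, $b$ and the counts. Given these, draw independently
$$U_a-S_a\sim\beta_{JI_a},\qquad V_a\sim\beta_{S_a}^{\otimes(J-1)} .$$
Under this reference law $Z$ is independent of $b$, so any estimate of $b$ is correct with probability $1/B$.

We show that each $U_a$ and each $V_a$ has conditional law within $2\alpha$ of its reference law, on average over $j$, $b$ and the counts. By (F1), the law of $(b,Z)$ given $g=0$ is then within $4\ell\alpha=\delta/2$ of the reference. Every estimator based on $\theta$ therefore succeeds with probability at most
$$\zeta+1/B+\delta/2\le\delta,$$
which is the required conclusion.

*Step 6: the variable $U_a$.* The $\chi^2$ divergence of the law of $v$ from $\beta_J$ is $\gamma^2J\le p^2/(\zeta^2J)$. By (F1), replacing all $I_a$ values of $v$ with samples from $\beta_J$ costs at most $(p/\zeta)\sqrt{R/J}$. Their sum then has law $\beta_{JI_a}$.

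It remains to replace the shift $b_aS_a$ by $S_a$. Condition on $R_a=S_a+I_a$. If $R_a=0$, nothing changes. Otherwise $S_a$ is binomial with parameters $(R_a,p)$, so $\mathbb P(S_a>R_a/2)\le2p$. When $S_a\le R_a/2$, (F3) bounds the cost by $S_a\sqrt{2/(JR_a)}$, whose mean is at most $p\sqrt{2R/J}$.

Since $1/\zeta>\sqrt2$, the total expected cost is at most
$$2p+\frac{2p}\zeta\sqrt{R/J}.$$
This is at most $2\alpha$ whenever
$$R\le J\Big(\frac{\alpha\zeta}{2p}\Big)^2=c\,Nr^2,\qquad c=\frac1{2B}\Big(\frac{\alpha\zeta}{2\ell\ln(2\ell/\delta)}\Big)^2<1 .$$

*Step 7: the variable $V_a$.* For part 1, let the rows of $\sigma$ be all $2^J$ sign vectors. A uniform row of $\tau^j$ is then uniform on $\{\pm1\}^{J-1}$, so $V_a$ has exactly its reference law. This proves part 1.

For part 2, enlarge $r_0$ so that $R_*=\lfloor cNr^2\rfloor\ge J$, and take $T=\lceil4R_*^5/\alpha^2\rceil$. Let $\Delta_\sigma(j,h)$ be the distance between $\beta_h^{\otimes(J-1)}$ and the law of the sum of $h$ independently sampled rows of $\tau^j$. By symmetry of $\beta_h$, multiplying the sum by $b_a$ does not change this distance.

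If $\sigma$ is uniformly random, then so is each $\tau^j$. Lemma 2 gives $\mathbb E\Delta_\sigma(j,h)\le\alpha/R_*$ for $J\le h\le R_*$. We can therefore fix one matrix $\sigma$ such that
$$\sum_{h=J}^{R_*}\frac1J\sum_{j=1}^J\Delta_\sigma(j,h)\le\alpha .$$
The count $S_a$ is independent of $j$ and is at most $R\le R_*$. The expected distance of $V_a$ from its reference law is thus at most $\alpha+\mathbb P(S_a<J)$.

Now $S_a$ is binomial with mean $\bar S=Rp/\ell$. If $\bar S\ge4J/\alpha$, Chebyshev's inequality gives
$$\mathbb P(S_a<J)\le\mathbb P\big(|S_a-\bar S|\ge\bar S/2\big)\le4/\bar S\le\alpha .$$
The condition on $\bar S$ holds for $R\ge CNr$, with $C\ge1$ depending only on $\delta$.

Finally, the sensor has at most $\ell\big(2T+J(J+1)\big)=O_\delta(N^5r^{10})$ possible outputs. After increasing $C$, these fit in $5n+10\log_2r+C$ bits. Increasing $r_0$ so that $cr_0\ge2C$ completes the proof. ∎

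## Appendix E. Proof of Theorem 3

*Step 1: the network.* Put $\eta=\delta/2$ and $B=2^{n-3}$. The state is $(\phi,g,b)$, with phase $\phi\in\{1,2,3,4\}$, $g\in\{\pm1\}$ and $b\in[B]$. The transitions are as follows.

- Phase 4 moves to phase 1. A new uniform $b$ is drawn. Independently, $g=-1$ with probability $\eta$ and $g=+1$ otherwise.
- Phase 1 moves to phase 2. The value of $b$ is kept, and a new uniform $g$ is drawn.
- Phase 2 moves to phase 3, keeping $(g,b)$.
- Phase 3 moves to phase 4 with probability $\eta$ and otherwise stays, keeping $(g,b)$ in both cases.

Encode the phases as $00,01,11,10$. The only random phase change then affects a single node, so the nodes update independently given the state. The chain is finite, irreducible and aperiodic, which gives Assumption 2.

A *cycle* starts at each transition from phase 4 to phase 1. The time before the first cycle is almost surely finite and does not affect the long-run errors.

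*Step 2: the sensors.* A sensor of type $i\in[B]$ reports the phase and one sign $y$.

- In phase 1, $y=-1$ exactly when $g=-1$ and $b=i$.
- In phase 2, $\mathbb P(y\mid g,b)=\frac12\big(1+yg\rho_i(b)\big)$, where $\rho_i(i)=1$ and $\rho_i(b)=1-\eta$ for $b\ne i$.
- In phases 3 and 4, $y=+1$.

Let $\mathcal H$ contain $t_0=\lceil(2/\eta)\ln(2B/\eta)\rceil$ sensors of each type.

*Step 3: the centralized error.* In phase 2, all sensors of type $b$ report $g$. Any other given type is unanimous with probability
$$(1-\eta/2)^{t_0}+(\eta/2)^{t_0}\le2e^{-\eta t_0/2}\le\eta/B .$$
With probability at least $1-\eta$, type $b$ is therefore the only unanimous type. This identifies the state for the rest of the cycle. Phase 1 has long-run frequency $1/(3+1/\eta)\le\eta$. Hence $P_c(\mathcal H)\le2\eta=\delta$.

*Step 4: the averages.* Consider $\mathcal H^{\times t}$, which has $R=Bt_0t$ sensors. Every sensor sees the phase, and $(g,b)$ is redrawn when a cycle starts. Its posterior within a cycle thus depends only on its outputs in that cycle.

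Call a cycle *quiet* if $g=+1$ in phase 1. This event has probability $1-\eta$ and is independent of $b$, the phase sequence and the earlier cycles. In a quiet cycle, every sensor reports $y=+1$ in phase 1, so the average at that time is a fixed vector. A sensor of type $i$ then has posterior
$$\mu_i(b')=\frac{1-\eta\,\mathbf 1\{b'=i\}}{B-\eta}$$
for $b$. These posteriors satisfy
$$\mu_i(b')\rho_i(b')=\frac{1-\eta}{B-\eta}=:\xi\quad\text{for all }i,b',\qquad\frac1B\sum_i\mu_i(b')=\frac1B .$$

In phase 2, each output has predicted probability $1/2$. The sensor's posterior after output $y$ is therefore
$$e(2,g',b')=\tfrac12\mu_i(b')\big(1+yg'\rho_i(b')\big)=\tfrac12\big(\mu_i(b')+\xi yg'\big).$$
Writing $\bar y$ for the mean of all $R$ phase-2 signs, we obtain
$$\theta(2,g',b')=\tfrac12\Big(\frac1B+\xi g'\bar y\Big).$$
In phases 3 and 4, the posteriors of $(g,b)$ do not change.

Given $(g,b)$ in phase 2, exactly $R/B$ sensors report $g$ with certainty. The others flip it independently with probability $\eta/2$. Hence the law of $\bar y$ does not depend on $b$.

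Now condition on the phase sequence, on all outputs before the current cycle, and on that cycle being quiet. The value $b$ is uniform, and the entire history of averages up to the present is independent of it. Any estimator then finds $b$ with probability $1/B$. Allowing it to succeed in every cycle that is not quiet gives
$$P_a(\mathcal H^{\times t})\ge1-\frac1B-\eta\ge1-2^{3-n}-\delta .$$
This holds for every $t\ge1$. ∎
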